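# Randomized Maximum Likelihood Is Asymptotically Exact Beyond the Laplace Threshold in Nonlinear Bayesian Inverse Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the full infinite-dimensional posterior in a class of nonlinear inverse problems with compact Fisher information, including the Schrödinger equation and the backward heat equation. The logarithm of the unknown has a fixed Gaussian prior with covariance $(1-\Delta)^{-s}$ on the $d$-torus, $s>d$, and the degree of ill-posedness is $\kappa\in(d/2,\infty]$. We prove that unweighted randomized maximum likelihood samples from the posterior up to a vanishing total variation error, for all such $s$ and $\kappa$. In contrast, the Laplace approximation is valid if and only if $s>\kappa+d$, and some Gaussian approximation is valid if and only if $s>\kappa+d/2$. The results rest on a Bernstein–von Mises theorem in nonlinear coordinates.

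## 1. Introduction

In large Bayesian inverse problems the posterior is often replaced by a distribution obtained through optimization. The Laplace approximation is a Gaussian centered at the maximum a posteriori (MAP) estimator. Randomized maximum likelihood (RML) [13, 19] perturbs the data and the prior mean at random and recomputes the MAP. Both are exact in linear Gaussian models. In nonlinear models one would like to know whether they become exact as the noise vanishes.

Alberola Boloix and Casado Telletxea [1] bound the Kullback–Leibler divergence between an infinite-dimensional posterior and its Laplace approximation under a fixed Gaussian prior. Their theory requires the Fisher information to be bounded below. They leave the compact case open, and name the heat and Schrödinger equations among the missing examples. We treat a class of models containing both, and find that the two approximations behave very differently.

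### 1.1. Contributions and structure of the paper

For $s>d$ and $\kappa>d/2$, validity in total variation is as follows.

| Prior order | Laplace | Some Gaussian | RML |
|---|---|---|---|
| $s>\kappa+d$ | yes | yes | yes |
| $\kappa+d/2<s\le\kappa+d$ | no | yes | yes |
| $d<s\le\kappa+d/2$ | no | no | yes |

The last column is our main result. It requires no importance weights, no Metropolis step, and no truncation or rescaling of the prior.

Section 2 sets up the model. Section 3 contains the nonlinear Bernstein–von Mises (BvM) theorem and the result for RML. Section 4 gives the two thresholds, and shows that Laplace credible intervals can have zero limiting coverage where those of RML have nominal coverage. Section 5 treats examples. The proofs are in Appendix A, and Appendix B collects facts on Gaussian measures.

### 1.2. Related work

For nonlinear forward maps, the theory of RML and its relatives has concentrated on computing the sampling density and correcting it by weights or Metropolis steps [2, 3, 23]. In practice the weights are seldom computed [2]. We know of no earlier proof that unweighted RML is asymptotically exact in a nonparametric nonlinear inverse problem.

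Finite-dimensional Laplace bounds are given in [8, 10, 21, 22]. Schillings, Sprungk and Wacker [21] also observe that the approximation can fail when the Hessian is singular, and a mean correction appears in [10]. Katsevich and Spokoiny [12] obtain dimension-free upper bounds and apply them to generalized linear inverse problems. Katsevich and Katsevich [11] go beyond the Gaussian regime with polynomial images of a Gaussian, assuming that the squared norm of the standardized third derivative times the dimension is small. Formally, in the notation below, that norm is $J^{\kappa-s}$ and the dimension is $J^d$, so this condition stops at $s=\kappa+d/2$.

BvM theorems for ill-posed PDE models [16, 18] concern smooth functionals or weak norms. Gaudlitz and Wang [7] justify the Laplace approximation in Wasserstein distance for well-posed problems. Log-concave approximations are studied in [4].

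From [1] we keep the idea of bounding the Cameron–Martin gradient of a log-density, which we apply after a Gaussian change of variables [15, 20]. Our structural assumption is a form of range invariance [9]; see [14] for a different Bayesian use of linearizing coordinates. Lemma A.4 borrows the idea of sampling inequalities [17].

## 2. Background

### 2.1. Bayesian inference and the forward map

Let $\mathbb T=(\mathbb R/\mathbb Z)^d$. We write $\|\cdot\|$ for the norm of $L^2=L^2(\mathbb T)$ and of a separable Hilbert space $\mathcal Y$. Let $(e_k)$ be the real trigonometric basis, with $(1-\Delta)e_k=\omega_k^2e_k$, and put $\|v\|_{H^s}^2=\sum\omega_k^{2s}\langle v,e_k\rangle^2$. Throughout, the prior $\mu$ and the truth $\theta^*$ satisfy
$$\mu=\mathcal N(0,Q),\qquad Q=(1-\Delta)^{-s},\qquad s>d,\qquad\theta^*\in H^s.$$
For a map $G:C(\mathbb T)\to\mathcal Y$ and a white noise $W$ on $\mathcal Y$, the data and the posterior are
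$$Y=G(\theta^*)+n^{-1/2}W,\qquad d\Pi(\theta\mid Y)\propto e^{n\langle Y,G(\theta)\rangle-\frac n2\|G(\theta)\|^2}d\mu(\theta).$$
We make two assumptions.

**(G.1)** *(Degree of ill-posedness).* There are a bounded linear map $A:L^2\to\mathcal Y$ and a strictly positive $w\in H^s$ with
$$\|Av\|^2\asymp\sum_k a(\omega_k)^2\langle wv,e_k\rangle^2 .$$
Either $a(t)=t^{-\kappa}$ with $\kappa>d/2$ (mild case), or $a(t)=e^{-c_0t^\beta}$ with $c_0,\beta>0$ (severe case, where we set $\kappa=\infty$).

**(G.2)** *(Range invariance).* There are a bounded linear map $B:L^2\to C(\mathbb T)$ with $\|Bv\|\lesssim\|Av\|$ and a continuous map $r:C(\mathbb T)\to C(\mathbb T)$ such that, for all $h$,
$$G(\theta^*+h)=G(\theta^*)+Ar(h),\qquad r(h)=(e^h-1)U_h,\qquad U_h:=1+Br(h)\ge0 .$$
In the severe case, $B=0$.

The *resolution* $J=J_n\to\infty$ is defined by $\sqrt n\,a(J)=J^s$. Thus $J=n^{1/(2s+2\kappa)}$ in the mild case and $J\asymp(\log n)^{1/\beta}$ in the severe case. Let $S_J$ be the projection onto the modes with $\omega_k\le J$. Its rank is $p\asymp J^d$. We set
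$$\delta=J^{d/2-s},\qquad\varepsilon=J^{d-s},\qquad\tau=J^{d/2-2s},\qquad\rho=\delta\log^3J .$$
Constants may depend on the model and on $\theta^*$, but not on $n$. The symbols $\lessapprox$ and $\tilde O$ also hide a fixed power of $\log J$.

### 2.2. Randomized maximum likelihood

Draw $\theta'\sim\mu$ and a white noise $W'$, independently of each other and of $W$. An RML sample is a measurably chosen global minimizer of
$$\tfrac12\|\theta-\theta'\|_{H^s}^2+\tfrac n2\|G(\theta)\|^2-n\langle Y+n^{-1/2}W',G(\theta)\rangle,\qquad\theta\in\theta'+H^s.\tag{1}$$
Minimizers exist almost surely (Appendix A). We denote the conditional law of the sample by $\Pi^{\rm RML}(\cdot\mid Y)$. The choice $\theta'=0$, $W'=0$ gives the MAP $\hat\theta$.

## 3. Nonlinear approximation of the posterior

Define
$$H=nA^*A,\qquad C=(Q^{-1}+H)^{-1},\qquad P=CH,\qquad\xi=\sqrt nA^*W,\qquad m=C\xi-(I-P)\theta^*.$$
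In the linearized model, the posterior of $h=\theta-\theta^*$ is $\gamma=\mathcal N(m,C)$. Put
$$R(h)=r(h)-h,\qquad\Psi(h)=h+PR(h).$$
The map $\Psi$ adds to $h$ the part of the nonlinearity that the data can resolve. Finally, let
$$\|h\|_\bullet=\|h\|+J^{-d/2}\|h\|_\infty,\qquad\mathcal O=\{h\in C(\mathbb T):\|h\|_\bullet<\rho\}.$$

**Theorem 3.1 (Nonlinear BvM theorem).** *Assume (G.1) and (G.2). With probability tending to one, $\Pi(\theta-\theta^*\notin\mathcal O\mid Y)\le e^{-p}$, the map $\Psi$ is injective on $\mathcal O$, and the posterior law of $\Psi(\theta-\theta^*)$ is within $\tilde O(J^{d-s})$ of $\gamma$ in total variation.*

**Theorem 3.2 (Exactness of RML).** *Assume (G.1) and (G.2). With probability tending to one,*
$$d_{TV}\big(\Pi^{\rm RML}(\cdot\mid Y),\,\Pi(\cdot\mid Y)\big)\lessapprox J^{d-s}.$$

Up to powers of $\log J$, the error is $n^{-(s-d)/(2s+2\kappa)}$ in the mild case and $(\log n)^{-(s-d)/\beta}$ in the severe case. Ill-posedness affects the rate only through the resolution $J$.

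## 4. Laplace-type approximation

Let $\hat H=nG'(\hat\theta)^*G'(\hat\theta)$, $\hat C=(Q^{-1}+\hat H)^{-1}$ and $\hat P=\hat C\hat H$. Let $\hat\sigma^2(x)$ be the pointwise variance function of $\mathcal N(0,\hat C)$. The Laplace approximation is $\mathcal N(\hat\theta,\hat C)$. We abbreviate $\Pi=\Pi(\cdot\mid Y)$.

**Theorem 4.1 (Sharp thresholds).** *Assume (G.1) and (G.2). There is $c>0$ such that the following hold with probability tending to one.*

*(a) If $s>\kappa+d$, then $d_{TV}(\Pi,\mathcal N(\hat\theta,\hat C))\lessapprox J^{\kappa+d-s}$. The distance from $\Pi$ to the set of Gaussian measures with mean $\hat\theta$ is at least $c$ if $s=\kappa+d$, and is $1-o(1)$ if $s<\kappa+d$.*

*(b) If $s>\kappa+d/2$, then*
$$d_{TV}\big(\Pi,\ \mathcal N(\hat\theta-\tfrac12\hat P\hat\sigma^2,\hat C)\big)\lessapprox J^{\kappa+d/2-s}.$$
*The distance from $\Pi$ to the set of all Gaussian measures on $L^2$ is at least $c$ if $s=\kappa+d/2$, and is $1-o(1)$ if $s<\kappa+d/2$.*

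**Remark 1.** The two conditions say that $\sqrt n\operatorname{tr}C\to0$ and $\sqrt n\|C\|_{HS}\to0$. They compare the noise level with the mean and with the fluctuation of the quadratic term in $e^h$. The usual criterion $p^2\ll n$ holds in all three regimes.

**Remark 2.** The upper bounds remain valid if the covariance is $C$, as in [1], or the inverse of the full Hessian at $\hat\theta$.

The failure in (a) is visible in a single scalar quantity.

**Corollary 4.2 (Coverage).** *Assume in addition that $|\langle e^{\theta^*},v\rangle|\lesssim\|Av\|$. Consider equal-tailed credible intervals of level $1-\alpha$ for $\Phi(\theta)=\int e^\theta$. Their frequentist coverage tends to $1-\alpha$ if $\theta$ is drawn from $\Pi$ or from $\Pi^{\rm RML}$. It tends to $0$ if $\theta$ is drawn from $\mathcal N(\hat\theta,\hat C)$ and $s<\kappa+d$.*

## 5. Examples: heat and Schrödinger equations

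**Smoothing of a positive field.** Let $G(\theta)=Ke^\theta$, where $K$ is linear and $\|Kv\|^2\asymp\sum a(\omega_k)^2\langle v,e_k\rangle^2$. All our assumptions hold with $w=e^{\theta^*}$, $Av=K(wv)$ and $B=0$. This covers deconvolution and the recovery of a positive initial temperature, $K=e^{t\Delta}$. In the latter problem RML is asymptotically exact for every $s>d$, while no Gaussian approximation is.

**Schrödinger equation.** Let $d\le3$, let $g>0$ be smooth, and let $G(\theta)=u_\theta\in L^2$ solve $(-\Delta+e^\theta)u_\theta=g$. The maximum principle gives $u_\theta>0$, and elliptic regularity gives $u_{\theta^*}\in H^{s+2}$. Put
$$w=e^{\theta^*}u_{\theta^*},\qquad Av=-(-\Delta+e^{\theta^*})^{-1}(wv),\qquad Bv=Av/u_{\theta^*}.$$
Subtracting the equations for $\theta^*+h$ and $\theta^*$ gives (G.2) with $U_h=u_{\theta^*+h}/u_{\theta^*}$. Since $-\Delta+e^{\theta^*}:H^2\to L^2$ is an isomorphism, duality gives (G.1) with $\kappa=2$. The hypothesis of Corollary 4.2 holds because $1/u_{\theta^*}\in H^2$.

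For $d=2$, RML is therefore valid for all $s>2$. In that range a Gaussian approximation exists exactly when $s>3$, and the Laplace approximation is valid exactly when $s>4$.

## 6. Conclusions and future work

In these models, each additional degree of ill-posedness costs a Gaussian approximation one additional derivative of prior smoothness. RML needs no additional smoothness. We have not treated $s\le d$, and we do not claim that the rate in Theorem 3.2 is optimal. The theorem concerns the global minimizer of (1), not the cost of computing it. Models without (G.2), such as the Calderón problem, are not covered.

## Appendix A. Proofs

Throughout, $n$ is large and $c,c'$ are positive constants that change from line to line. An event is *typical* if its complement has probability $O(J^{-q})$ for every $q$. By Markov's inequality, a jointly typical event is also conditionally typical, uniformly over a typical set of data. We often use $\varepsilon=J^{d/2}\delta=J^s\delta^2$ and $\delta^3=\varepsilon\tau$.

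### Preliminary estimates

Let $\kappa_0=\min(\kappa,s)>d/2$ and $De_k=(1+\omega_k/J)e_k$. Then $\operatorname{tr}D^{-q}\lesssim J^d$ for $q>d$. Hence $D^{-\kappa_0}$ has norm $O(J^{d/2})$ from $L^1$ to $L^2$ and from $L^2$ to $C(\mathbb T)$. By (G.1), $A$ is Hilbert–Schmidt, $\|Av\|\lesssim\|v\|_1$, and
$$J^s\|S_J(wv)\|\lesssim\sqrt n\|Av\|,\qquad\sqrt n\,a(\omega_k)\lesssim J^s(J/\omega_k)^{\kappa_0}\quad(\omega_k>J).\tag{2}$$
Multiplication by $w$ is an isomorphism of $L^2$ and of $H^s$.

The Cameron–Martin space $\mathcal H_C$ of $\gamma$ has norm $\|v\|_C^2=\|v\|_{H^s}^2+n\|Av\|^2$. Put $N=H-HCH=H(I-P)$. Then $P=QN$ and
$$\langle v,Nv\rangle=\min_u\big\{\|u\|_{H^s}^2+n\|A(v-u)\|^2\big\},\quad\text{attained at }u=Pv.\tag{3}$$

**Lemma A.1.**

*(a) $C\preceq cJ^{-2s}D^{-2s}$, and $\langle v,Cv\rangle\gtrsim J^{-2s}\|v\|^2$ on a subspace $\mathcal V$ of dimension $\asymp p$. In particular $\operatorname{tr}C\asymp\delta^2$ and $\|C\|_{HS}\asymp\tau$. The same holds if $A$ is replaced by $A(I+E)$ with $\|E\|_{op}=o(1)$.*

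*(b) $N\preceq cJ^{2s}wD^{-2\kappa_0}w$ and $\|D^sPv\|\lesssim\|D^{-\kappa_0}(wv)\|$.*

*(c) Each $M\in\{P,P^*,J^{2s}C,J^{-2s}N\}$ satisfies $\|Mv\|_\bullet\lesssim\|v\|$.*

*(d) For bounded $M$, the trace norm satisfies $\|MP\|_{tr}\lesssim J^d\sup_k\|Me_k\|$.*

*Proof.* (a) Splitting $wv$ at frequency $J$ and using (2) gives $J^s\|v\|\lesssim\|v\|_C$. The perturbation $E$ adds a term $o(J^s)\|v\|$, which is absorbed. Hence $J^s\|D^sv\|\lesssim\|v\|_C$, which is the upper bound. On $\mathcal V=\{v\in\operatorname{Ran}S_{2J}:S_J(w(I+E)v)=0\}$ we have $\|v\|_C\lesssim J^s\|v\|$. The lower bound follows from $\|v\|^4\le\|v\|_C^2\langle v,Cv\rangle$.

(b) The choice $u=w^{-1}S_J(wv)$ in (3) gives the bound on $N$. By (3) again,
$$\|Pv\|_{H^s}+\sqrt n\|A(v-Pv)\|\lesssim J^s\|D^{-\kappa_0}(wv)\|.$$
The first term controls the modes of $wPv$ above $J$. By (2), the second controls $S_J(wPv)-S_J(wv)$. Hence $\|Pv\|+J^{-s}\|Pv\|_{H^s}\lesssim\|D^{-\kappa_0}(wv)\|$.

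(c) This follows from (a), (b), the mapping properties of $D^{-\kappa_0}$, and duality.

(d) Write $MP=(MD^{-s})(D^sP)$ and use $\|MD^{-s}\|_{tr}\le\sum_k\|MD^{-s}e_k\|$ and $s>d$. ∎

Define
$$|h|_J^2=\sum_k\min(\omega_k^{2s},J^s\omega_k^s)\langle h,e_k\rangle^2\le\|h\|_{H^s}^2 .$$
Under $\mu$, $|\theta|_J^2$ is a weighted chi-square sum whose weights are at most $1$ and add up to $O(p)$. Hence
$$\textstyle\int e^{|\theta|_J^2/4}d\mu(\theta)\le e^{cp}.\tag{4}$$
With $\xi'=\sqrt nA^*W'$ and $h'=\theta'-\theta^*$, set
$$\eta=(I-P^*)\xi+N\theta^*,\qquad z_0=m+(I-P)\theta'+C\xi',\qquad\lambda_0=\eta+(I-P^*)\xi'-N\theta'.$$
Then $(z_0,\lambda_0)$ solves the linearized RML equations
$$z_0-h'=Q\lambda_0,\qquad\lambda_0=\xi+\xi'-Hz_0.\tag{5}$$

**Lemma A.2.** *Given $W$, the variables $z_0\sim\gamma$ and $\lambda_0\sim\mathcal N(\eta,N)$ are independent. Typically,*
$$\|z_0\|_\infty+J^{-2s}\|\lambda_0\|_\infty\lesssim\delta\log J,\qquad\|Q\lambda_0\|_{H^s}+\sqrt n\|Az_0\|+|h'|_J\lesssim\sqrt p\log J .$$
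*The same bounds hold for $\theta'=0$, $W'=0$, that is, with $(m,\eta)$ in place of $(z_0,\lambda_0)$.*

*Proof.* The conditional covariances are $(I-P)Q(I-P^*)+CHC=C$ and $(I-P^*)N+NQN=N$. The cross-covariance is $P(I-P)-(I-P)QN=0$. The covariances of $m$ and $\eta$ are dominated by $C$ and $N$.

The unconditional means are $-(I-P)\theta^*$ and $N\theta^*$. Both $\|(I-P)\theta^*\|_C^2$ and $\langle\theta^*,N\theta^*\rangle$ are at most $\|\theta^*\|_{H^s}^2$. By Lemma A.1, the means therefore have sup-norms $O(\delta)$ and $O(J^{2s}\delta)$. Lemma B.3 gives the first bound.

The Gaussian vector $(Q\lambda_0,\sqrt nAz_0)\in H^s\times\mathcal Y$ has second moment at most $\|\theta^*\|_{H^s}^2+4\operatorname{tr}P\lesssim p$. Gaussian concentration and (4) give the second bound. ∎

**Lemma A.3.** *The map $R$ extends smoothly to a ball around $0$ in $L^\infty$. On this ball,*
$$\|R''(h)[v,v']\|\lesssim\|v\|\|v'\|_\infty,\qquad\|R''(h)[v,v']\|_1\lesssim\|v\|\|v'\|,$$
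$$\|R'(h)v\|\lesssim\|h\|_\infty\|v\|,\qquad\|R'(h)v\|_1\lesssim\|h\|\|v\|.$$

*Proof.* The operator $B$ is bounded on $L^1$, $L^2$ and $L^\infty$. For small $\|h\|_\infty$, so is $M_h=(I-(e^h-1)B)^{-1}$, and $r(h)=M_h(e^h-1)$. Differentiating gives
$$r'v=M_h(e^hU_hv),\qquad r''[v,v']=M_h\big(e^h(U_hvv'+vBr'v'+v'Br'v)\big).$$
This proves the first line. The second follows by integration, since $R'(0)=0$. ∎

Let $\pi$ denote pointwise truncation to $[-\rho,\rho]$, and put $\bar R=R\circ\pi$. On $L^2$, $\bar R$ is $O(\rho)$-Lipschitz and bounded by $O(\rho^2)$. So the equation $h+P\bar R(h)=z$ has a unique solution $h=T(z)$. The map $T$ is $2$-Lipschitz and $\|T(z)-z\|_\bullet\lesssim\rho^2$.

If $z\sim\gamma$, then typically $h=T(z)$ satisfies
$$\|h\|_\infty\le\rho/2,\qquad\Psi(h)=z,\qquad\langle R(h),NR(h)\rangle\lessapprox\varepsilon^2,\qquad\sqrt n\|Ar(h)\|\lesssim\sqrt p\log J.\tag{6}$$
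The last bound uses (3) and the identity $r(h)=\Psi(h)+(I-P)R(h)$.

The next lemma is a stability estimate that needs no a priori bound on $h$. Put
$$\mathcal E(h)=\sqrt n\|Ar(h)\|+|h|_J .$$

**Lemma A.4.** *The following hold uniformly in $h\in C(\mathbb T)$.*

*(a) $\|r(h)\|_1\lesssim J^{-s}\mathcal E(h)$.*

*(b) If $\delta\mathcal E(h)$ is below a small constant, then $\|h\|_\bullet\lesssim J^{-s}\mathcal E(h)$.*

*(c) If $B=0$ and $\|S_{J/2}(wr(h))\|\le\delta$, then $\|h\|_\infty\lesssim1+\delta|h|_J$.*

*(d) Typically, $|\langle\xi,r(h)\rangle|\lesssim\sqrt p\,(\log J)\,\mathcal E(h)$ for all $h$ simultaneously.*

*Proof.* Write $r=r(h)$ and $U=U_h$. Partition $\mathbb T$ into cubes $\Gamma$ of side $1/\bar J$, where $\bar J=\lfloor J/L\rfloor$ and $L$ is a large constant. Until $L$ is fixed, implicit constants do not depend on it. For sequences indexed by cubes, put $\|t\|_2^2=\sum|\Gamma|t_\Gamma^2$, so that $\max t\le J^{d/2}\|t\|_2$.

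Let $t_\Gamma$ be the distance in $L^\infty(\Gamma)$ from $h$ to the polynomials of degree at most $\lceil s\rceil$. For $v\in H^q$ with $d/2<q\le s$, the Bramble–Hilbert lemma [6] bounds the corresponding distance by $c\bar J^{d/2-q}|v|_{H^q(\Gamma)}$. Apply it to $S_Jh$ with $q=s$ and to $h-S_Jh$ with $q=s/2$. This gives
$$\|t\|_2\lesssim L^sJ^{-s}|h|_J.\tag{7}$$

Choose small balls around a unisolvent set of points in the unit cube. The sup-norm on the cube of any such polynomial is then controlled by its values at arbitrary points, one from each ball. Take smooth probability densities $\chi_i$, $i\ge1$, supported in these balls. Take one more, $\chi_0$, that is compactly supported and positive on the closed cube. Rescale them to densities $\chi_{\Gamma,i}$, and set
$$u_\Gamma=\max_i|\langle wr,\chi_{\Gamma,i}\rangle|+\max_i|\langle w(U-1),\chi_{\Gamma,i}\rangle|,\qquad r_\Gamma=\frac1{|\Gamma|}\int_\Gamma|r| .$$

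We have $e^hU=U+r$ and $U\ge0$. So if $u_\Gamma\le c_1$ for a small constant $c_1$, the average of $e^h$ with weight $wU\chi_{\Gamma,i}$ is $1+O(u_\Gamma)$. By the intermediate value theorem, each ball contains a point where $|h|\lesssim u_\Gamma$. Therefore
$$u_\Gamma\le c_1\quad\Longrightarrow\quad\|h\|_{L^\infty(\Gamma)}\lesssim t_\Gamma+u_\Gamma.\tag{8}$$
Next, $|r|\le r+2U$. Testing against $w\chi_{\Gamma,0}$ shows that $r_\Gamma$ and the average of $U$ on $\Gamma$ are $O(1+u_\Gamma)$. Use this bound if $t_\Gamma+u_\Gamma>c_1$, and use (8) with $r=(e^h-1)U$ otherwise. In both cases
$$r_\Gamma\lesssim t_\Gamma+u_\Gamma.\tag{9}$$

Let $F$ be convolution with the periodization of $J^d\varphi(J\cdot)$. Here $\varphi$ is an even Schwartz function of integral one, with Fourier support so small that $F=FS_{J/2}$. Since $\bar J/J\le1/L$,
$$|\chi_{\Gamma,i}-F\chi_{\Gamma,i}|(x)\lesssim L^{-1}\bar J^d\big(1+\bar J\operatorname{dist}(x,\Gamma)\big)^{-d-1}.$$
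Write $\langle wr,\chi\rangle=\langle F(wr),\chi\rangle+\langle wr,\chi-F\chi\rangle$ and apply Young's inequality on the lattice of cubes. We obtain
$$\|u\|_2\lesssim\|F(wr)\|+\|Br\|+L^{-1}\|(r_\Gamma)\|_2,\tag{10}$$
and the same inequality with all norms replaced by sup-norms.

By (2) and $\sqrt n\ge J^s$, the first two terms on the right are $O(J^{-s}\sqrt n\|Ar\|)$. Fix $L$ large. Then (7), (9) and (10) give
$$\|t\|_2+\|u\|_2+\|(r_\Gamma)\|_2\lesssim J^{-s}\mathcal E(h).$$
This proves (a). It also gives $\max u\lesssim\delta\mathcal E(h)$, so (8) proves (b).

Under the hypotheses of (c), the sup-norm version of (10) gives $\max u\lesssim\varepsilon+L^{-1}(1+\max u)$. Hence $\max u\le c_1$ if $L$ was chosen large enough, and (7) and (8) prove (c).

For (d), let $Kv=A(v/w)$ and split $wr$ at frequency $J$. The projection of $W$ onto the $p$-dimensional space $\operatorname{Ran}(KS_J)$ typically has norm $O(\sqrt p)$. So the low modes contribute $O(\sqrt{pn}\|Ar\|)$. By (2) and Lemma B.3, typically $\|\sqrt n(I-S_J)K^*W\|_\infty\lesssim J^{s+d/2}\log J$. Part (a) now bounds the contribution of the high modes. ∎

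The log-likelihood ratio is $\ell(h)=\langle\xi,r(h)\rangle-\frac n2\|Ar(h)\|^2$. The inequality $|r|\le r+2U$ gives $\|r\|_1\lesssim1+\|Ar\|$, and $\xi,\xi'$ are almost surely bounded functions. Hence $\ell$ is bounded above, the posterior is well defined, and (1) is coercive. Since $H^s$ embeds compactly in $C(\mathbb T)$, (1) has a minimizer.

### Proof of Theorem 3.1

Fix typical data, and let $\mu_*$ be the prior law of $h=\theta-\theta^*$.

*Step 1: change of variables.* On the convex set $\mathcal O$ we have $\|h\|_\infty\lessapprox\varepsilon$. By Lemmas A.1(c) and A.3, $PR$ is $o(1)$-Lipschitz there, both for $\|\cdot\|$ and for $\|\cdot\|_\bullet$. Thus $\Psi$ is a diffeomorphism of $\mathcal O$ onto an open set, and its inverse is $2$-Lipschitz in $L^2$.

Let $Z_0=\int e^{\langle\xi,z\rangle-\langle z,Hz\rangle/2}d\mu_*(z)$, and let $\gamma\circ\Psi$ be the pullback of $\gamma$ to $\mathcal O$. Since $P=QN$, Theorem B.1 shows that the log-density of $Z_0\,\gamma\circ\Psi$ with respect to $\mu_*$ is
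$$\langle\xi,\Psi\rangle-\tfrac12\langle\Psi,H\Psi\rangle-\langle NR,\theta^*+h\rangle-\tfrac12\langle NR,PR\rangle+\log\det(I+R'P).$$
Subtract this from $\ell=\langle\xi,h+R\rangle-\frac12\langle h+R,H(h+R)\rangle$. The terms bilinear in $h$ and $R$ cancel exactly, because $H(I-P)=N$. The terms quadratic in $R$ add up to $-\frac12\langle R,NR\rangle$. So on $\mathcal O$,
$$e^{\ell}d\mu_*=Z_0\,e^{V-\langle R,NR\rangle/2}\,d(\gamma\circ\Psi),\qquad V=\langle\eta,R\rangle-\log\det(I+R'P).\tag{11}$$

*Step 2: $V$ is nearly constant.* For $h\in\mathcal O$, Lemmas A.1(d), A.2 and A.3 give
$$|V'(h)v|\lesssim\|\eta\|_\infty\|R'(h)v\|_1+\|R''(h)[v,\cdot]P\|_{tr}\lessapprox J^d\|v\| .$$
Extend $V\circ\Psi^{-1}$ to an $\tilde O(J^d)$-Lipschitz function $\tilde V$ on $L^2$, and let $\bar V$ be its mean under $\gamma$. Since $\tilde V(0)=0$, we have $|\bar V|\lessapprox J^d\delta$, so $\bar V=o(p)$. Since $\|C\|_{op}\lesssim J^{-2s}$, Gaussian concentration shows that $\tilde V-\bar V$ is sub-Gaussian with parameter $\tilde O(\varepsilon)$.

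Evaluate $R$ at $\Psi^{-1}(z)$. The factor $\mathbf 1_{\Psi(\mathcal O)}e^{-\langle R,NR\rangle/2}$ lies in $[0,1]$, and by (6) it is typically $1-\tilde O(\varepsilon^2)$. Consequently
$$\big\|\mathbf 1_{\Psi(\mathcal O)}\,e^{\tilde V-\bar V-\langle R,NR\rangle/2}-1\big\|_{L^1(\gamma)}\lessapprox\varepsilon .$$
By (11), this proves the total variation bound for the posterior conditioned on $\mathcal O$.

It also bounds the normalizing constant. Gaussian integration gives $Z_0\gtrsim\det(I+Q^{1/2}HQ^{1/2})^{-1/2}$. By (G.1) and the min–max principle, the eigenvalues of $Q^{1/2}HQ^{1/2}$ are comparable to $na(\omega_k)^2\omega_k^{-2s}$. Hence
$$\int_{\mathcal O}e^\ell d\mu_*\ge e^{-cp}\Lambda^{-1},\qquad\Lambda=\prod_{\omega_k\le J}\sqrt n\,a(\omega_k)\,\omega_k^{-s}.\tag{12}$$
Here $\log\Lambda\lesssim p$ in the mild case and $\log\Lambda\lesssim J^{d+\beta}$ in the severe case.

*Step 3: localization.* By Lemma A.4(b), the complement of $\mathcal O$ lies in $\mathcal F=\{\mathcal E>\sqrt p\log^2J\}$. By (12), it suffices to prove
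$$\int_{\mathcal F}e^\ell d\mu_*\le e^{-cp\log^4J}\Lambda^{-1}.\tag{13}$$
On $\mathcal F$, Lemma A.4(d) gives $\langle\xi,r\rangle=o(\mathcal E^2)$. Thus, with $\theta=\theta^*+h$,
$$\ell\le\tfrac14|\theta|_J^2-\tfrac n4\|Ar\|^2-c\,\mathcal E^2.\tag{14}$$
In the mild case, (4) now proves (13).

In the severe case, first consider the part of $\mathcal F$ where $\|S_{J/2}(wr)\|>\delta$. There $n\|Ar\|^2\gtrsim na(J/2)^2\delta^2\ge e^{cJ^\beta}\gg\log\Lambda$, so (4) again suffices. On the remaining part, Lemma A.4(c) gives
$$p\|h\|_\infty\lesssim p+\varepsilon\sqrt p\,\mathcal E=o(\mathcal E^2).$$
Write $\theta=x+y$ with $x=S_J\theta$. For fixed $y$, the map $x\mapsto v=S_J(w(e^h-1))$ is the gradient of a strictly convex function. It is therefore injective, and its Jacobian is at least $(\min w)^pe^{-p\|h\|_\infty}$. The density of $x$ is at most $e^{-|x|_J^2/2}\prod_{\omega_k\le J}\omega_k^s$. Changing variables and using (14), the contribution of this part is at most
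$$e^{-cp\log^4J}\;\mathbb E\,e^{|y|_J^2/4}\prod_{\omega_k\le J}\omega_k^s\int_{\mathbb R}e^{-c'na(\omega_k)^2v_k^2}\,dv_k .$$
The product equals $e^{O(p)}\Lambda^{-1}$, so (4) proves (13). ∎

Let $\nu$ be the law of $T(z)$ for $z\sim\gamma$. By Theorem 3.1 and (6), the posterior law of $h$ is within $\tilde O(\varepsilon)$ of $\nu$ in total variation.

### Proof of Theorem 3.2

We work on a typical event for $(W,W',\theta')$.

*Step 1: every minimizer is close to the truth.* Up to a constant, (1) equals
$$\mathcal I(h)=\tfrac12\|h-h'\|_{H^s}^2+\tfrac n2\|Ar(h)\|^2-\langle\xi+\xi',r(h)\rangle .$$
Put $\mathcal E'(h)=\|h-h'\|_{H^s}+\sqrt n\|Ar(h)\|$, so that $\mathcal E\le\mathcal E'+|h'|_J$. Lemmas A.2 and A.4(d) give
$$\tfrac18\mathcal E'^2-cp\log^2J\le\mathcal I\le\mathcal E'^2+cp\log^2J .$$
The competitor $h_0=T(z_0)$ satisfies $h_0-h'=Q\lambda_0-PR(h_0)$. By (3), (6) and Lemma A.2, $\mathcal E'(h_0)\lesssim\sqrt p\log J$. Hence every minimizer $h$ has $\mathcal E(h)\lesssim\sqrt p\log J$, and it lies in $\mathcal O$ by Lemma A.4(b).

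*Step 2: a fixed-point equation.* Let $\lambda=\xi+\xi'-Hr(h)$. Stationarity reads $h-h'=Q(\lambda+R'(h)^*\lambda)$. Subtracting (5) and solving for $h-z_0$ and $\lambda-\lambda_0$ gives
$$\Psi(h)=z_0+CR'(h)^*\lambda,\qquad\lambda+NR(h)+P^*R'(h)^*\lambda=\lambda_0.\tag{15}$$
In the variables $X=(h,J^{-2s}\lambda)$ and $X_0=(z_0,J^{-2s}\lambda_0)$, this is $X+\mathcal M\mathcal Q(X)=X_0$, where
$$\mathcal Q(h,y)=\big(R(h),R'(h)^*y\big),\qquad\mathcal M=\begin{pmatrix}P&-J^{2s}C\\J^{-2s}N&P^*\end{pmatrix}.$$
Lemmas A.1(c) and A.3 give $\|X-X_0\|_\bullet\lesssim\|h\|_\infty\|X\|$. Since $\|h\|_\infty=o(1)$, we first get $\|X\|\lesssim\rho$. Then $\|X-X_0\|_\infty\lesssim J^{d/2}\rho\|h\|_\infty=o(\|h\|_\infty)$, so $\|X\|_\infty\le\rho$.

Thus $X$ also solves $X+\mathcal M\bar{\mathcal Q}(X)=X_0$, where $\bar{\mathcal Q}(h,y)=\mathcal Q(\pi h,\pi y)$. By Lemma A.3 and duality, $\bar{\mathcal Q}$ is $O(\rho)$-Lipschitz and bounded by $O(\rho^2)$ on $L^2\times L^2$. This equation therefore has a unique solution $\bar X(X_0)$ for every $X_0$, and $\bar X$ is $2$-Lipschitz. In particular, the minimizer is typically unique.

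*Step 3: the law of the minimizer.* By (15), typically $\Psi(h)=z_0+e(z_0)$, where
$$e(z)=J^{2s}C\,\bar{\mathcal Q}_2\big(\bar X(z,J^{-2s}\lambda_0)\big)$$
and $\bar{\mathcal Q}_2$ is the second component of $\bar{\mathcal Q}$. Condition on $W$ and $\lambda_0$. By Lemma A.2, $z_0$ still has law $\gamma$.

The operator $J^{2s}C:L^2\to\mathcal H_C$ has norm $O(J^s)$. So Lemma B.2 applies with $\|e\|_C\lesssim J^s\rho^2\lessapprox\varepsilon$ and $b\lesssim J^s\rho\delta\lessapprox\varepsilon$. After averaging over $\lambda_0$, the law of $\Psi(h)$ is within $\tilde O(\varepsilon)$ of $\gamma$. By Theorem 3.1, the same is true under the posterior. Both laws of $h$ give mass $1-O(\varepsilon)$ to $\mathcal O$, where $\Psi$ is injective. The theorem follows. ∎

Steps 1 and 2 also apply to the MAP $\hat h=\hat\theta-\theta^*$ and its multiplier $\hat\lambda$. Typically,
$$\|\hat h\|_\infty+J^{-2s}\|\hat\lambda\|_\infty\lesssim\rho,\qquad\sqrt n\|Ar(\hat h)\|\lessapprox\sqrt p,\qquad\|\Psi(\hat h)-m\|_C\lessapprox\varepsilon.\tag{16}$$

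### Proof of Theorem 4.1

Fix typical data. We may replace the posterior by $\nu$. Let $z=m+\zeta\sim\gamma$, $h=T(z)$, $\sigma^2(x)=\mathbb E\zeta(x)^2$ and $\varepsilon_1=\varepsilon(\tau+n^{-1/2})$. We have
$$R(h)=e^h-1-h+(e^h-1)Br(h).$$
By (6), the last term typically has norm $\tilde O(\delta\sqrt{p/n})=\tilde O(\varepsilon n^{-1/2})$. Also $\|h-z\|\lesssim\rho^2$. Hence, typically,
$$\|R(h)-h^2/2\|+\|h^2-z^2\|\lessapprox\varepsilon_1.\tag{17}$$
By (G.1), $|\langle w,v\rangle|\lesssim\|Av\|$. So (3) and (6) give $\langle w,(I-P)R(h)\rangle=\tilde O(\varepsilon n^{-1/2})$, and therefore
$$f(h):=\langle w,h+h^2/2\rangle=\langle w,z\rangle+\tilde O(\varepsilon_1).\tag{18}$$
By (16), both (17) and (18) also hold for the pair $(\hat h,m)$.

*Upper bounds.* Let $s>\kappa+d/2$ and $\varepsilon_2=\sqrt n\tau=J^{\kappa+d/2-s}$, so that $\varepsilon\le\varepsilon_2\to0$. We have $\|Pv\|_C\le\sqrt n\|Av\|\lesssim\sqrt n\|v\|_1$. In particular, $P:L^2\to\mathcal H_C$ has Hilbert–Schmidt norm $O(\sqrt n)$.

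Let $R_0=\mathbb E\bar R(T(z))$. Apply Lemma B.2 to $e=-P(\bar R\circ T-R_0)$, for which $b\lesssim\sqrt n\rho J^{-s}$. It gives
$$d_{TV}\big(\nu,\mathcal N(m-PR_0,C)\big)\lessapprox\varepsilon_2 .$$
By (17), $\|R_0-R(\hat h)-\sigma^2/2\|\lessapprox\varepsilon_1$. Together with (16), this shows that $m-PR_0$ is within $\tilde O(\varepsilon_2)$ of $\hat h-P\sigma^2/2$ in $\mathcal H_C$.

It remains to pass to the plug-in quantities. Let $\hat A=G'(\hat\theta)=A(I+R'(\hat h))$ and $E=\sqrt n(\hat A-A)$. Then
$$\hat H-H=\sqrt n(\hat A^*E+E^*A),\qquad\|E\|_{HS}\lesssim\sqrt n\rho,\qquad\|EC^{1/2}\|_{HS}\lessapprox\varepsilon_2 .$$
Since $\|\sqrt nAC^{1/2}\|_{op}\le1$, we get $\|C^{1/2}(\hat H-H)C^{1/2}\|_{HS}\lessapprox\varepsilon_2$. By the formula for Gaussian relative entropy, replacing $C$ by $\hat C$ costs $\tilde O(\varepsilon_2)$ in total variation.

Hölder's inequality for Schatten norms gives $\|\hat\sigma^2-\sigma^2\|_1\le\|\hat C-C\|_{tr}\lesssim\|C\|_{HS}$. Thus $\|P(\hat\sigma^2-\sigma^2)\|_C\lesssim\varepsilon_2$. Next, $\hat P-P=\hat C(\hat H-H)(I-P)$, and $\|\hat\sigma^2\|_\infty\lesssim\delta^2$ by Lemma A.1(a). Therefore
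$$\|(\hat P-P)\hat\sigma^2\|_C\lesssim\|E\|_{op}\delta^2+\|EC^{1/2}\|_{op}\langle\hat\sigma^2,N\hat\sigma^2\rangle^{1/2}\lessapprox\varepsilon\varepsilon_2 .$$
This proves the upper bound in (b). The one in (a) follows because $\|\hat P\hat\sigma^2\|_C\lesssim\sqrt n\delta^2=J^{\kappa+d-s}$.

For Remark 2, the full Hessian differs from $\hat C^{-1}$ by the form $\langle\hat\lambda,R''(\hat h)[\cdot,\cdot]\rangle$. After multiplication by $C^{1/2}$ on both sides, its Hilbert–Schmidt norm is $O(\|\hat\lambda\|_\infty\tau)=\tilde O(\varepsilon)$.

*Lower bounds in (a).* Put
$$Z_1=\langle w,\zeta\rangle,\qquad Z_2=\tfrac12\langle w,\zeta^2-\sigma^2\rangle,\qquad b_n=\tfrac12\langle w,\sigma^2\rangle\asymp\delta^2 .$$
The variables $Z_1,Z_2$ are centered and uncorrelated, with
$$\operatorname{Var}Z_1\lesssim1/n,\qquad\operatorname{Var}Z_2=\tfrac12\|C^{1/2}wC^{1/2}\|_{HS}^2\asymp\tau^2.$$
Also $\operatorname{Var}\langle wm,\zeta\rangle\lessapprox\tau^2$ and $\tau=J^{-d/2}\delta^2$. If $s\le\kappa+d$, then $n^{-1/2}\lesssim b_n$, and (17) and (18) give
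$$\langle w,h-\hat h\rangle=Z_1-b_n-Z_2-\langle wm,\zeta\rangle+\tilde O(\varepsilon_1)=Z_1-b_n+o_P(b_n).$$
This is negative with probability at least $\frac12+c$. Under a Gaussian with mean $\hat h$, that probability is at most $\frac12$.

If $s<\kappa+d$, then $\langle w,h-\hat h\rangle/b_n\to-1$ in probability. A centered real Gaussian gives vanishing mass to a shrinking interval around $-1$, uniformly in its variance. So the distance tends to one.

*Lower bound in (b) for $s=\kappa+d/2$.* Now $n^{-1/2}=\tau$. Suppose that, along a sequence of typical data, Gaussian measures $\gamma_n$ with means $\bar h$ satisfy $d_{TV}(\nu,\gamma_n)\to0$. Under $\nu$, $\langle v,h-m\rangle=O_P(J^{-s})$ uniformly over unit vectors $v$. Taking $v$ parallel to $\bar h-m$ shows that $\|\bar h-m\|\lesssim J^{-s}$.

Write $f(h)=f(\bar h)+f_1(h)+f_2(h)$, where
$$f_1(h)=\langle w(1+\bar h),h-\bar h\rangle,\qquad f_2(h)=\tfrac12\langle w,(h-\bar h)^2\rangle .$$
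Under $\gamma_n$, the pairs $(f_1,f_2)$ and $(-f_1,f_2)$ have the same law. Under $\nu$, we have $\langle w(m-\bar h),\zeta\rangle=O_P(J^{-2s})=o_P(\tau)$. Hence, up to additive constants,
$$f_2=Z_2+o_P(\tau),\qquad f_1=Z_1-Z_2+o_P(\tau),$$
where the second identity uses (18).

The pair $(Z_1,Z_2)/\tau$ is bounded in $L^4$. Along a subsequence it converges in law, together with its second moments, to a pair $(Z_1',Z_2')$. The symmetry forces the additive constant in $f_1/\tau$ to stay bounded, so we may assume that it converges. The symmetry then passes to the limit and gives $\operatorname{Cov}(Z_1'-Z_2',Z_2')=0$. But this covariance equals $-\operatorname{Var}Z_2'<0$, a contradiction.

*Lower bound in (b) for $s<\kappa+d/2$.* Now $n^{-1/2}=o(\tau)$. By (18), $f$ is constant up to $o_P(\tau)$ under $\nu$. Suppose that Gaussian measures $\gamma_n$ with covariances $\Sigma$ satisfy $d_{TV}(\nu,\gamma_n)\le1-c$ along a subsequence. Then $f$ lies in an interval of length $o(\tau)$ with $\gamma_n$-probability at least $c/2$. By Theorem B.4,
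$$\|\Sigma\|_{HS}^2\lesssim\tfrac12\|\Sigma^{1/2}w\Sigma^{1/2}\|_{HS}^2\le\operatorname{Var}_{\gamma_n}f=o(\tau^2).$$
So the space $\mathcal V$ of Lemma A.1 contains a unit vector $v$ with $\langle v,\Sigma v\rangle\lesssim p^{-1/2}\|\Sigma\|_{HS}=o(J^{-2s})$. Under $\gamma_n$, $\langle v,h\rangle$ thus concentrates on an interval of length $o(J^{-s})$.

Under $\nu$, $\langle v,h\rangle$ is within $O(\rho^2)=o(J^{-s})$ of a Gaussian variable with variance $\gtrsim J^{-2s}$. That interval therefore has vanishing $\nu$-probability. Hence $d_{TV}(\nu,\gamma_n)\to1$, a contradiction. ∎

### Proof of Corollary 4.2

The hypothesis gives $e^{\theta^*}=A^*\phi$ for a nonzero $\phi\in\overline{\operatorname{Ran}A}$. We have
$$e^h-1=\Psi(h)+(I-P)R(h)-(e^h-1)Br(h).$$
As in (18), typically
$$\sqrt n\big(\Phi(\theta^*+T(z))-\Phi(\theta^*)\big)=\sqrt n\langle\phi,Az\rangle+\tilde O(\varepsilon),$$
and the same holds for $(\hat h,m)$ in place of $(T(z),z)$.

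By the singular value decomposition of $AQ^{1/2}$ and dominated convergence, $nACA^*\phi\to\phi$ and $\sqrt nA(I-P)\theta^*\to0$. So under $\gamma$, the variable $\sqrt n\langle\phi,Az\rangle$ is Gaussian with mean $\langle W,\phi\rangle+o_P(1)$ and variance tending to $\|\phi\|^2$. With Theorems 3.1 and 3.2, this gives nominal coverage. It also gives $\Phi(\hat\theta)-\Phi(\theta^*)=O_P(n^{-1/2})$.

For $\hat\zeta\sim\mathcal N(0,\hat C)$, write
$$\Phi(\hat\theta+\hat\zeta)-\Phi(\hat\theta)=\langle e^{\hat\theta},\hat\zeta\rangle+\langle e^{\hat\theta},e^{\hat\zeta}-1-\hat\zeta\rangle .$$
Lemma A.1(a) applies to $\hat C$, and $\|e^{\hat\theta}-G'(\hat\theta)^*\phi\|\lesssim\rho$. So the first term is $O_P(n^{-1/2}+\rho J^{-s})$. Since typically $\|\hat\zeta\|_\infty\le1$, the second term is at least a constant times $\|\hat\zeta\|^2=(1+o_P(1))\operatorname{tr}\hat C\asymp\delta^2$.

If $s<\kappa+d$, then $\delta^2$ dominates all the other terms. The Laplace approximation therefore gives mass $1-o_P(1)$ to $\{\Phi(\theta)>\Phi(\theta^*)\}$, and the coverage tends to zero. ∎

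## Appendix B. Technical results about Gaussian measures

**Theorem B.1 (Change of variables [15, 20]).** *Let $\mathcal U\subset C(\mathbb T)$ be open and let $g:\mathcal U\to L^2$ be continuously differentiable. Suppose that $I+Qg$ is a homeomorphism onto an open set and that each $I+Qg'(\theta)$ is invertible on $H^s$. Then on $\mathcal U$ the pullback $\mu\circ(I+Qg)$ has $\mu$-density*
$$|\det(I+Qg'(\theta))|\exp\big(-\langle g(\theta),\theta\rangle-\tfrac12\langle g(\theta),Qg(\theta)\rangle\big).$$

The next lemma is a quantitative form of the same classical computation.

**Lemma B.2.** *Let $e=M\circ g$, where $g:L^2\to L^2$ is bounded and $L$-Lipschitz and $M:L^2\to\mathcal H_C$ is bounded and linear. Suppose that*
$$b:=L\min\big\{\|M\|_{op}(\operatorname{tr}C)^{1/2},\ \|M\|_{HS}\|C\|_{op}^{1/2}\big\}\le\tfrac12 .$$
*For $z\sim\gamma$, the law of $z+e(z)$ is within $b+(\mathbb E\|e\|_C^2)^{1/2}$ of $\gamma$ in total variation. If $\mathbb Ee=0$, it is within $2b$.*

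*Proof.* Project both $z-m$ and the value of $e$ onto the first $j$ eigenvectors of $C$. In standardized coordinates this gives a Lipschitz map $e_j:\mathbb R^j\to\mathbb R^j$ with $\|\nabla e_j\|_{HS}\le b$ almost everywhere. So $I+e_j$ is a bi-Lipschitz bijection. By Gaussian integration by parts, the relative entropy of the image measure with respect to $\gamma$ is
$$\mathbb E\big[\tfrac12|e_j|^2+\operatorname{tr}\nabla e_j-\log\det(I+\nabla e_j)\big]\le\tfrac12\mathbb E|e_j|^2+b^2 .$$
The Poincaré inequality gives $\mathbb E|e_j-\mathbb Ee_j|^2\le b^2$. As $j\to\infty$, $e_j\to e$ pointwise and boundedly in $\mathcal H_C$. Pinsker's inequality and lower semicontinuity of total variation finish the proof. ∎

**Lemma B.3.** *A centered Gaussian element $X$ of $L^2$ with covariance $\preceq cD^{-2\kappa_0}$ typically satisfies $\|X\|_\infty\le J^{d/2}\log J$.*

*Proof.* By Anderson's inequality we may assume that the covariance equals $cD^{-2\kappa_0}$. The pointwise variance is then $O(J^d)$, and the canonical metric is at most $c'J^{d/2}\min\{1,(J|x-y|)^{\iota}\}$ for some $\iota>0$. Dudley's bound gives $\mathbb E\|X\|_\infty\lesssim J^{d/2}\sqrt{\log J}$. Borell's inequality bounds the exceptional probability by $e^{-c'\log^2J}$. ∎

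**Theorem B.4 (Carbery–Wright [5]).** *Let $X$ be a Gaussian element of a separable Hilbert space, and let $f$ be a continuous polynomial of degree at most two with $\mathbb Ef(X)^2=1$. Then $\mathbb P(|f(X)|\le t)\le c\sqrt t$ for all $t>0$, with $c$ universal.*

The inequality in [5] is finite-dimensional. Its constant does not depend on the dimension, so it extends by approximation.
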